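# A short proof of the twice continuous differentiability of a penalty function for nonlinear semidefinite programming, and its application

Claude

*Autonomous unpublished manuscript*

## Abstract

Yamakawa recently introduced a quartic penalty function for nonlinear semidefinite programming, proved that it is twice continuously differentiable, and used it to compute points satisfying the second-order sequential optimality conditions AKKT2 and CAKKT2. This paper gives short, self-contained proofs of the differentiability theorem and the convergence theorem. The gradient, the Hessian and the continuity of the Hessian all follow from one exact identity, which is checked on rank-one matrices by the fundamental theorem of calculus. No approximation argument or perturbation theory of eigenvectors is needed. We also show by an example that the convergence theorem needs a correction when the objective values of the iterates are unbounded below. Changing one index in the algorithm makes it true without any additional assumption.

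## 1 Introduction

We are concerned with the nonlinear semidefinite programming problem (NSDP)

$$
\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x)\qquad\text{subject to}\quad g(x)=0,\quad G(x)\succeq O. \tag{1}
$$

Here $\mathbb S^d$ is the space of real symmetric matrices of order $d$, and $f\colon\mathbb R^n\to\mathbb R$, $g\colon\mathbb R^n\to\mathbb R^m$ and $G\colon\mathbb R^n\to\mathbb S^d$ are of class $C^2$.

Sequential optimality conditions make it possible to study (1) without a constraint qualification. Li, Yamakawa and Fukuda [10] introduced second-order versions of the approximate Karush–Kuhn–Tucker (AKKT) and complementarity AKKT (CAKKT) conditions, called AKKT2 and CAKKT2. Their penalty function is not twice differentiable, so ordinary second-order methods do not apply to its minimization. Yamakawa [13] removed this obstacle with a penalty function built from $\operatorname{tr}([X]_+^4)$. Theorem 1 of [13] states that this function is $C^2$ and gives its derivatives. Theorem 2 of [13] concerns the convergence of the resulting penalty method.

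The difficulty is to differentiate $[X]_+^p$ where eigenvalues vanish or coincide. In [13], the gradient comes from a theorem of Lewis [8]. The Hessian comes from a block expansion of $\sqrt{(X+H)^6}$, and its continuity from a case analysis and the analyticity of spectral projections. One could instead quote the theorem of Lewis and Sendov [9] on spectral functions (see also [6]), or the Daleckii–Krein theorem, but these results contain the whole difficulty. The usual proof of the latter treats polynomials, approximates a general function in the $C^1$ norm, estimates the derivatives uniformly, and passes to the limit. See [5, Theorem V.3.3], or [12, Lemma 2.5] for a recent account.

In this paper we write

$$
[X]_+^p-[Y]_+^p=T_p(X,Y)(X-Y)
$$

with a linear operator $T_p(X,Y)$ whose continuity is evident from its definition. This proves at once that the derivative exists and is continuous, and no distinction is made according to the signs or multiplicities of eigenvalues.

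The ingredients are known. The identity is a finite-dimensional form of the Birman–Solomyak formula; see [2]. We express it through Hermite's integral for divided differences, which Hansen and Zhang [7, equation (6)] and Bathory [4, Theorem 3.1] use with $X=Y$ to represent the derivative. Obtaining differentiability from a continuous slope is Carathéodory's approach; see [3]. Our contribution is to combine these into a direct proof of the results of [13], and to repair the feasibility argument given there.

Section 2 fixes notation and recalls the optimality conditions. Section 3 proves the differentiability theorem, Section 4 treats the penalty method, and Section 5 contains closing remarks.

## 2 Preliminaries

### 2.1 Mathematical notation

Matrices carry the inner product $\langle V,W\rangle=\operatorname{tr}(V^\top W)$ and the Frobenius norm $\|\cdot\|_{\rm F}$. We write $V\circ W$ for the entrywise product, $W^\dagger$ for the Moore–Penrose inverse, and $\mathbb S^d_+$ for the positive semidefinite cone. The symbol $\mathrm D$ denotes the derivative and ${}^*$ the adjoint. We put $\nabla g=[\nabla g_1\ \cdots\ \nabla g_m]$, $G_i=\partial G/\partial x_i$ and $G_{ij}=\partial^2G/\partial x_i\partial x_j$.

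For $a\in\mathbb R$, let $[a]_+=\max\{a,0\}$. For a self-adjoint operator $A$ on any finite-dimensional Euclidean space, $[A]_+$ is obtained by keeping the eigenvectors and replacing each eigenvalue $a$ by $[a]_+$. We use the familiar inequality

$$
\|[A]_+-[B]_+\|_{\rm F}\le\|A-B\|_{\rm F}. \tag{2}
$$

To verify it, take orthonormal eigenbases with $A\xi_i=a_i\xi_i$ and $B\zeta_j=b_j\zeta_j$. The squares of the two sides are $\sum_{i,j}([a_i]_+-[b_j]_+)^2\langle\xi_i,\zeta_j\rangle^2$ and $\sum_{i,j}(a_i-b_j)^2\langle\xi_i,\zeta_j\rangle^2$, which compare term by term.

### 2.2 Optimality conditions

The following notions are needed only in Section 4. Let $\mathcal S$ be the feasible set of (1). The Lagrangian and the sigma-term are

$$
L(x,y,Z)=f(x)-\langle g(x),y\rangle-\langle G(x),Z\rangle,\qquad
\Sigma(x,Z)=\big[\,2\langle Z,G_i(x)G(x)^\dagger G_j(x)\rangle\,\big]_{ij}.
$$

Let $\bar x\in\mathcal S$ and $\ell=\operatorname{rank}G(\bar x)$. On some neighborhood $\mathcal N$ of $\bar x$, the $\ell$ largest eigenvalues of $G(x)$ are positive and strictly exceed the other $d-\ell$. For $x\in\mathcal N$, let the columns of $U(x)$ be an orthonormal basis of the invariant subspace belonging to those other eigenvalues. The perturbed critical subspace is

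$$
S(x,\bar x)=\{h\in\mathbb R^n;\ \nabla g(x)^\top h=0,\ U(x)^\top(\mathrm DG(x)h)U(x)=O\}.
$$

It does not depend on the basis, so it agrees with the subspace defined in [13] through an analytic choice of $U$.

**Definition 1** ([10, 13]). Let $\bar x\in\mathcal S$. Suppose that $(x_k,y_k,Z_k,\varepsilon_k)\in\mathbb R^n\times\mathbb R^m\times\mathbb S^d_+\times(0,\infty)$ satisfy

$$
x_k\to\bar x,\qquad\varepsilon_k\to0,\qquad\nabla_xL(x_k,y_k,Z_k)\to0, \tag{3}
$$

and, for all large $k$,

$$
h^\top\big(\nabla^2_{xx}L(x_k,y_k,Z_k)+\Sigma(x_k,Z_k)\big)h\ge-\varepsilon_k\|h\|^2\qquad\forall h\in S(x_k,\bar x). \tag{4}
$$

(a) The sequence is an *AKKT2 sequence*, and $\bar x$ an *AKKT2 point*, if there are orthogonal matrices $P_k\to P$ such that $P_k^\top Z_kP_k$ and $P^\top G(\bar x)P$ are diagonal and, for each $j$,

$$
[P^\top G(\bar x)P]_{jj}>0\quad\Longrightarrow\quad[P_k^\top Z_kP_k]_{jj}=0\ \text{ for all large }k.
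$$

(b) The sequence is a *CAKKT2 sequence*, and $\bar x$ a *CAKKT2 point*, if $\frac12(G(x_k)Z_k+Z_kG(x_k))\to O$.

## 3 Twice continuously differentiable penalty function

The augmented Lagrangian of (1) penalizes the matrix constraint through $\operatorname{tr}([\frac1\tau M-G(x)]_+^2)$, which can fail to be twice differentiable even for $d=1$. The function of [13] uses a fourth power:

$$
F(x;v,M,\rho,\sigma,\tau)=\rho f(x)+\frac{\sigma\tau}{2}\Big\|\frac1\tau v-g(x)\Big\|^2+\frac{\sigma\tau}{4}\operatorname{tr}\Big(\Big[\frac1\tau M-G(x)\Big]_+^4\Big).
$$

Only the last term requires an argument. For $X,Y\in\mathbb S^d$, $t\in[0,1]$ and $p\in\{3,4\}$, define linear operators on $\mathbb R^{d\times d}$ by

$$
K_t(X,Y)H=tXH+(1-t)HY,\qquad T_p(X,Y)=p\int_0^1[K_t(X,Y)]_+^{p-1}\,dt.
$$

The operator $K_t(X,Y)$ is self-adjoint, so $T_p(X,Y)$ is well defined and self-adjoint. By (2), the integrand is continuous in $(t,X,Y)$. Hence $T_p$ is continuous in $(X,Y)$.

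**Lemma 1.** For all $X,Y\in\mathbb S^d$,

$$
[X]_+^p-[Y]_+^p=T_p(X,Y)(X-Y). \tag{5}
$$

Consequently, $X\mapsto[X]_+^p$ is continuously differentiable on $\mathbb S^d$, with derivative $H\mapsto T_p(X,X)H$.

*Proof.* Let $X\xi=a\xi$ and $Y\zeta=b\zeta$. The operator $K_t(X,Y)$ multiplies $\xi\zeta^\top$ by $ta+(1-t)b$. Therefore

$$
T_p(X,Y)(\xi\zeta^\top)=c_p(a,b)\,\xi\zeta^\top,\qquad c_p(a,b):=p\int_0^1[ta+(1-t)b]_+^{p-1}\,dt. \tag{6}
$$

The fundamental theorem of calculus gives

$$
(a-b)\,c_p(a,b)=[a]_+^p-[b]_+^p. \tag{7}
$$

Since $T_p(X,Y)$ is self-adjoint, it follows that

$$
\langle\xi\zeta^\top,T_p(X,Y)(X-Y)\rangle=c_p(a,b)\,\xi^\top(X-Y)\zeta=([a]_+^p-[b]_+^p)\,\xi^\top\zeta=\langle\xi\zeta^\top,[X]_+^p-[Y]_+^p\rangle.
$$

The matrices $\xi\zeta^\top$ span $\mathbb R^{d\times d}$, which proves (5). By the continuity of $T_p$,

$$
[X+H]_+^p-[X]_+^p=T_p(X+H,X)H=T_p(X,X)H+o(\|H\|_{\rm F}),
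$$

and $T_p(X,X)$ is continuous in $X$. ∎

Put $\mathcal Q(X)=[X]_+^3$. We can now prove [13, Theorem 1], together with the explicit form of $\mathrm D\mathcal Q$.

**Theorem 1.** Let $v\in\mathbb R^m$, $M\in\mathbb S^d$, $\rho\ge0$ and $\sigma,\tau>0$. Then $F=F(\,\cdot\,;v,M,\rho,\sigma,\tau)$ is twice continuously differentiable on $\mathbb R^n$. With $r=\frac1\tau v-g(x)$ and $W=\frac1\tau M-G(x)$,

$$
\begin{aligned}
\nabla F(x)&=\rho\nabla f(x)-\sigma\tau\nabla g(x)r-\sigma\tau\,\mathrm DG(x)^*\mathcal Q(W),\\
\nabla^2F(x)&=\rho\nabla^2f(x)-\sigma\tau\sum_{j=1}^mr_j\nabla^2g_j(x)+\sigma\tau\nabla g(x)\nabla g(x)^\top\\
&\qquad-\sigma\tau\big[\langle G_{ij}(x),\mathcal Q(W)\rangle\big]_{ij}+\sigma\tau\big[\langle G_i(x),\mathrm D\mathcal Q(W)G_j(x)\rangle\big]_{ij}.
\end{aligned}
$$

Moreover, if $X=P\operatorname{diag}(a_1,\dots,a_d)P^\top$ with $P$ orthogonal, then

$$
\mathrm D\mathcal Q(X)H=P\big([c_3(a_i,a_j)]_{ij}\circ P^\top HP\big)P^\top\qquad\forall H\in\mathbb S^d, \tag{8}
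$$

where $c_3(a,b)=([a]_+^3-[b]_+^3)/(a-b)$ for $a\ne b$, and $c_3(a,a)=3[a]_+^2$.

*Proof.* Let $\xi_1,\dots,\xi_d$ be the columns of $P$. Formula (8) follows from Lemma 1 by applying (6) to $H=\sum_{i,j}[P^\top HP]_{ij}\,\xi_i\xi_j^\top$. Applying (6) to $I=\sum_i\xi_i\xi_i^\top$ gives $T_4(X,X)I=4\mathcal Q(X)$. By Lemma 1, the function $\operatorname{tr}([X]_+^4)=\langle I,[X]_+^4\rangle$ therefore has the derivative

$$
H\mapsto\langle I,T_4(X,X)H\rangle=4\langle\mathcal Q(X),H\rangle.
$$

The chain rule now yields the formula for $\nabla F$. Its right-hand side is $C^1$, because $\mathcal Q$ is $C^1$ by Lemma 1 and $f,g,G$ are $C^2$. Since $[\mathrm DG(x)^*\mathcal Q(W)]_i=\langle G_i(x),\mathcal Q(W)\rangle$, the product and chain rules give the formula for $\nabla^2F$. ∎

## 4 A penalty method for second-order stationary points

The method of [13] uses two special cases of $F$:

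$$
\mathcal P(x)=\tfrac12\|g(x)\|^2+\tfrac14\operatorname{tr}([-G(x)]_+^4),\qquad\mathcal F(x;\gamma)=f(x)+\gamma\mathcal P(x)\quad(\gamma>0).
$$

The function $\mathcal P$ is nonnegative and vanishes exactly on $\mathcal S$.

**Definition 2.** The *generalized Polyak–Łojasiewicz inequality* holds at $\bar x$ if $|\mathcal P(x)-\mathcal P(\bar x)|\le\Psi(x)\|\nabla\mathcal P(x)\|$ near $\bar x$, for some function $\Psi$ with $\Psi(x)\to0$ as $x\to\bar x$.

We first compare the derivatives of $\mathcal F$ and $L$. The scalar inequality that ends the next proof also underlies [13, Lemma 6]. Comparing two sums term by term removes the block computations used there.

**Lemma 2.** Let $\bar x\in\mathcal S$, let $\ell$ and $\mathcal N$ be as in Section 2.2, and let $x\in\mathcal N$ and $\gamma>0$. Put $y=-\gamma g(x)$ and $Z=\gamma\mathcal Q(-G(x))$. Then $\nabla\mathcal F(x;\gamma)=\nabla_xL(x,y,Z)$, and

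$$
h^\top\nabla^2\mathcal F(x;\gamma)h\le h^\top\big(\nabla^2_{xx}L(x,y,Z)+\Sigma(x,Z)\big)h\qquad\forall h\in S(x,\bar x).
$$

*Proof.* The gradients agree by Theorem 1. Write $G(x)=P\operatorname{diag}(\lambda_1,\dots,\lambda_d)P^\top$ with $P$ orthogonal and $\lambda_1\ge\dots\ge\lambda_d$. For $h\in S(x,\bar x)$, put $H=P^\top(\mathrm DG(x)h)P$ and $q_i=[-\lambda_i]_+^3$. Since $\nabla g(x)^\top h=0$, Theorem 1 and the definition of $\Sigma$ give

$$
\begin{aligned}
h^\top\big(\nabla^2\mathcal F(x;\gamma)-\nabla^2_{xx}L(x,y,Z)\big)h&=\gamma\sum_{i,j}c_3(-\lambda_i,-\lambda_j)H_{ij}^2,\\
h^\top\Sigma(x,Z)h&=\gamma\sum_{i,j}(q_j\lambda_i^\dagger+q_i\lambda_j^\dagger)H_{ij}^2.
\end{aligned}
$$

By the definition of $S(x,\bar x)$, we have $H_{ij}=0$ when $i,j>\ell$. By symmetry, it suffices to compare the coefficients for $i\le\ell$, where $\lambda_i>0$ and $q_i=0$. If $\lambda_j\ge0$, both coefficients vanish. If $\lambda_j<0$, then

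$$
c_3(-\lambda_i,-\lambda_j)=\frac{q_j}{\lambda_i-\lambda_j}\le\frac{q_j}{\lambda_i}.\qquad∎
$$

We state the method with two alternative restart tests, one of which is used throughout a run.

---

**Algorithm 1** (Penalty method)

1. Take $\eta\in(0,1)$, $\theta>1$, $\gamma_0>0$, tolerances $\delta_k\in(0,1)$ tending to zero, and $\hat x_0=x_0\in\mathcal S$. Perform Steps 2–4 for $k=0,1,\dots$.

2. Apply a trust region method to $\mathcal F(\,\cdot\,;\gamma_k)$, starting at $\hat x_k$, to find $x_{k+1}$ with
$$
\|\nabla\mathcal F(x_{k+1};\gamma_k)\|\le\delta_k,\qquad\nabla^2\mathcal F(x_{k+1};\gamma_k)+\delta_kI\succeq O. \tag{9}
$$

3. Write $u_j=\max\{\|g(x_j)\|,\|[-G(x_j)]_+\|_{\rm F}\}$. Put $\gamma_{k+1}=\gamma_k$ if $k=0$ or $u_{k+1}\le\eta u_k$, and $\gamma_{k+1}=\theta\gamma_k$ otherwise.

4. Put $\hat x_{k+1}=x_{k+1}$ if the chosen test holds, and $\hat x_{k+1}=x_0$ otherwise:
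$$
\text{(A)}\quad\mathcal F(x_{k+1};\gamma_k)\le f(x_0),\qquad\qquad\text{(B)}\quad\mathcal F(x_{k+1};\gamma_{k+1})\le f(x_0).
$$

---

**Remark 1.** With test (A), this is the algorithm of [13]. Test (B) is the safeguard known from feasible-start augmented Lagrangian methods [1, 11]. As in [13], the only property of the trust region method that we use, besides (9), is descent: $\mathcal F(x_{k+1};\gamma_k)\le\mathcal F(\hat x_k;\gamma_k)$.

**Lemma 3.** Suppose that Algorithm 1 uses test (B), or that it uses test (A) and $\inf_kf(x_k)>-\infty$. Then every accumulation point $\bar x$ of $\{x_k\}$ is feasible.

*Proof.* If $\gamma_k$ is eventually constant, then $u_k\to0$ geometrically, and so $\bar x\in\mathcal S$. Otherwise $\gamma_k\to\infty$.

We claim that $\mathcal F(\hat x_k;\gamma_k)$ has an upper bound $C$. It is at most $f(x_0)$ if $\hat x_k=x_0$ or if test (B) is used. In the remaining case, $\hat x_k=x_k$ has passed test (A), and $\gamma_k\le\theta\gamma_{k-1}$ gives

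$$
\mathcal F(x_k;\gamma_k)\le\theta\mathcal F(x_k;\gamma_{k-1})-(\theta-1)f(x_k)\le\theta f(x_0)-(\theta-1)\inf_jf(x_j).
$$

This proves the claim. Descent now yields $\mathcal P(x_{k+1})\le(C-f(x_{k+1}))/\gamma_k$. Taking the limit along a subsequence with $x_{k+1}\to\bar x$, we obtain $\mathcal P(\bar x)=0$. ∎

We are ready to prove the convergence theorem.

**Theorem 2.** Let $\bar x$ be an accumulation point of a sequence $\{x_k\}$ generated by Algorithm 1. If test (A) is used, suppose that $\bar x$ is feasible. This is automatic when $\inf_kf(x_k)>-\infty$, and in particular when $\{x_k\}$ is bounded. For $k\ge1$, put

$$
y_k=-\gamma_{k-1}g(x_k),\qquad Z_k=\gamma_{k-1}[-G(x_k)]_+^3,\qquad\varepsilon_k=\delta_{k-1}.
$$

(i) The point $\bar x$ is an AKKT2 point, and a subsequence of $\{(x_k,y_k,Z_k,\varepsilon_k)\}$ is an AKKT2 sequence for it.

(ii) If the generalized Polyak–Łojasiewicz inequality holds at $\bar x$, then $\bar x$ is a CAKKT2 point, and every subsequence of $\{(x_k,y_k,Z_k,\varepsilon_k)\}$ along which $x_k\to\bar x$ is a CAKKT2 sequence for it.

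*Proof.* By Lemma 3 or by hypothesis, $\bar x\in\mathcal S$. Restrict $k$ to any subsequence with $x_k\to\bar x$. Lemma 2 and (9) give (3) and (4), so only complementarity remains.

(i) Choose orthogonal matrices $P_k$ diagonalizing $G(x_k)$, and hence $Z_k$. Along a further subsequence $P_k\to P$, and $P$ diagonalizes $G(\bar x)$. If $[P^\top G(\bar x)P]_{jj}>0$, then $[P_k^\top G(x_k)P_k]_{jj}>0$ for large $k$, and so $[P_k^\top Z_kP_k]_{jj}=0$.

(ii) We have $G(x_k)Z_k=Z_kG(x_k)=-\gamma_{k-1}[-G(x_k)]_+^4$. The Frobenius norm of a positive semidefinite matrix is at most its trace. Since $\gamma\nabla\mathcal P=\nabla\mathcal F(\,\cdot\,;\gamma)-\nabla f$, Definition 2 and (9) give, for large $k$,

$$
\|G(x_k)Z_k\|_{\rm F}\le4\gamma_{k-1}\mathcal P(x_k)\le4|\Psi(x_k)|\big(\varepsilon_k+\|\nabla f(x_k)\|\big)\to0.\qquad∎
$$

Theorem 2 of [13] is stated for test (A) with no proviso, and its proof begins by assuming that the whole sequence converges. That case is covered above. The reduction to it is not valid in general, because the feasibility argument involves consecutive iterates. AKKT2 points are feasible by definition, so our proviso is the weakest possible. The following example shows that it cannot be omitted.

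**Example 1.** Let $n=m=d=1$ and $G\equiv1$, so that $\mathcal P=g^2/2$. Using cutoff functions with disjoint supports, choose $f,g\in C^\infty(\mathbb R)$ with the following forms near the listed points.

| point $j$ | $\mathcal P(x)$ | $f(x)$ |
|---|---|---|
| $0,2,4,\dots$ | $0$ | $-x$ |
| $3,5,7,\dots$ | $4+(x-j+\frac12)^2$ | $-j-2^j\mathcal P(x)$ |
| $\frac32,\frac52,\frac72,\dots$ | $1$ | $j+(x-j+1)^2$ |
| $\frac12$ | $1$ | $\frac32$ |

Use test (A) with $x_0=0$, $\gamma_0=8$, $\theta=2$, $\eta=\frac13$ and any admissible tolerances. Let the trust region method start with radius $3$, minimize the second-order Taylor model exactly, and stop as soon as (9) holds. It accepts a step that achieves at least a quarter of the predicted decrease. The radius is multiplied by $\frac23$ after a rejection, and by $\frac32$, up to a maximum of $3$, after an acceptance. For odd $j\ge3$, consider two runs.

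*From $0$ with $\gamma=2^j$.* At an even point $e$, the first trial point is $i=e+3$, where $\mathcal F(i;\gamma)=\frac{17}4(2^j-2^i)-i$. If $i<j$, this value is positive, so the step is rejected, and the next trial point $e+2$ is accepted. If $i=j$, the step is accepted. The run then stops because $\mathcal F$ equals the constant $-j$ near $j$. Test (A) holds.

*From $j$ with $\gamma=2^{j+1}$.* The first trial point is $j-\frac12$. It is accepted, since the actual decrease $\frac94\cdot2^j-2j-\frac12$ exceeds the predicted decrease $\frac14\cdot2^j$. Every later step equals $-1$, with actual and predicted decrease $1$, until the run stops at $\frac12$. There $\mathcal F>0$, so test (A) fails.

At the endpoints of these runs, $|g|$ is $\sqrt{17/2}$ or $\sqrt2$. Hence $u_{k+1}>\eta u_k$ and $\gamma_k=2^{k+2}$ for $k\ge1$. We obtain $x_1=x_2=3$ and, by induction,

$$
x_{2k}=2k+1,\qquad x_{2k+1}=\tfrac12\qquad(k\ge1).
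$$

The accumulation point $\frac12$ is infeasible, so it is neither an AKKT2 point nor a CAKKT2 point.

## 5 Conclusion

The differentiability theorem of [13], including its gradient and Hessian formulas, follows from identity (5) and the chain rule. The second-order analysis of the penalty method then reduces to one scalar inequality. With the original restart test, every feasible accumulation point is an AKKT2 point, and feasibility is guaranteed when the objective values of the iterates are bounded below. When the test uses the updated penalty parameter, every accumulation point is an AKKT2 point. In both cases, the generalized Polyak–Łojasiewicz inequality gives the CAKKT2 conditions as well.
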